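\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Consensus with non-identical self-delays]
{Consensus in strongly connected switching networks with non-identical self-delays: exact arithmetic conditions and worst-case convergence times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider averaging in a network of $m$ agents in which agent $i$ gives a weight, bounded away from zero, to its own state delayed by a fixed number $\tau_i$ of steps. The topology is an adapted process whose conditionally expected graph, with weights below a fixed threshold removed, is strongly connected at every step. We prove that consensus is guaranteed for all such processes and all constant transmission delays if and only if the numbers $\tau_i+1$ are pairwise coprime. For bounded time-varying transmission delays, one agent must have $\tau_i=0$, and we determine exactly the vertex connectivity that is then needed. We also bound the worst-case consensus time $T$ over the self-delay patterns that guarantee consensus, for deterministic strongly connected switching with delays at most $\tau_M$ and weights at least a fixed $\mu\le 1/3$. With time-varying transmission delays and $m$ fixed, $\log T$ has order $\tau_M^{m-1}$. With $\tau_M+1$ agents, $\log\log T\sim\tau_M$, even if all delays are constant.
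\end{abstract}

\maketitle

\section{Introduction}

In a consensus algorithm each agent repeatedly replaces its state by an average of the states known to it. When links come and go and information arrives late, the algorithm reads
\begin{equation}\label{model}
x_i^{t}=\sum_{j=1}^{m}G_{ij}(t)\,x_j^{\,t-d_{ij}(t)},\qquad i=1,\dots,m,\quad t\ge1,
\end{equation}
where $G(t)$ is a stochastic matrix. We call the positive integer $d_{ij}(t)$ the \emph{lag} of the link from $j$ to $i$. It is the delay plus one, so an instantaneous link has lag $1$. The \emph{self-lags} $d_i=d_{ii}(t)$ are constant throughout this paper, and the other lags are called \emph{transmission lags}.

Lu, Atay and Jost \cite{LAJ} studied (\ref{model}) under switching driven by an adapted process. If all self-links are instantaneous, their Theorem 3.2 gives consensus for all bounded transmission delays, provided that the conditionally expected graph over every window of $L$ steps has a spanning tree. They also observed that delayed self-links bring arithmetic into the problem: the agents may synchronize to a periodic trajectory, whose period is a greatest common divisor of lags. Their theorem on this case assumes that all agents have the same self-delay. However, a self-delay models the time that an agent needs to process its own state, and this time may differ between agents. We therefore ask for which patterns $(d_1,\dots,d_m)$ connectivity still guarantees consensus, and how long consensus can then take.

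\textbf{Related work.} For instantaneous self-links, tolerance of bounded delays is classical \cite[Sec.~7.3]{BT}. Adapted switching was treated in Ref.~\cite{LLC}. For a fixed strongly connected network with constant lags, the Perron--Frobenius theorem shows that $\gcd(d_1,\dots,d_m)=1$ is sufficient. For a fixed strongly connected network with bounded varying lags, one instantaneous self-link is sufficient \cite{LM,BT}. Ref.~\cite{XW} handles self-delays under switching by modifying the protocol, so that the same state information is used at two time steps.

The closest result under switching is due to Nowak \cite{Now}, who replaces instantaneous self-links by an \emph{aperiodic core}, a suitable aperiodic subgraph that is present at all times. In our setting only the self-links need be present at all times. In the delay-augmented graph they form disjoint cycles of lengths $d_1,\dots,d_m$, and each cycle with $d_i>1$ is periodic, so those theorems do not apply. Blondel and Olshevsky \cite{BO} characterize the compact sets of stochastic matrices that give consensus under arbitrary switching by the absence of two ``avoiding'' cycles of sets, and they show that the property is NP-hard to decide. The $0$--$1$ solutions in our counterexamples are obstructions of this kind, but their criterion does not say which delays admit one.

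As to speed, the consensus time can be exponential in $m$ even without delays \cite{CSM}. For instantaneous self-links, strongly connected graphs and lags at most $D$, it is at most exponential in $mD$ \cite[Cor.~18]{Now}. For general consensus sets, the length of a product needed for contraction has an upper bound exponential in the dimension \cite[Cor.~2.10]{BO}. We know of no earlier exact condition on non-identical self-delays under switching, and of no lower bound in terms of them.

\textbf{Statement of contributions.} Assume that the self-weights are bounded away from zero and that the conditionally expected $\delta$-graph (see Sec.~2) is strongly connected at every step. First, we prove that consensus is guaranteed for all constant transmission lags exactly when the self-lags are \emph{pairwise} coprime. No agent needs an instantaneous self-link, and no link between two agents needs to persist. Second, for bounded switching transmission lags, we find the exact vertex connectivity that guarantees consensus for each pattern of self-lags. Third, for deterministic strongly connected switching with weights bounded below, we give upper and lower bounds on the consensus time whose exponents are linear in $d_1\cdots d_m$. Their worst cases over the patterns match in the sense of Corollary \ref{cor:worst}. We also show that connectivity at every step cannot be weakened to connectivity over two steps once a single self-link is delayed.

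The sufficiency proofs propagate a lower bound on the states through the network, which is a standard method \cite{BT}. The new step is to use the Chinese remainder theorem to find times at which the bound must spread, whichever graph is presented. The lower bounds use cycles of coprime lengths to make such times rare. Obtaining long periods from coprime cycles is a familiar device in automata theory \cite{SM}. The difficulty here is to keep every graph strongly connected while two opinions remain almost unmixed.

Sec.~2 fixes the notation, and Sec.~3 states the results. Sec.~4 applies them to Markovian switching and to the worst case over all patterns. Sec.~5 contains the proofs, and Sec.~6 concludes.

\section{Preliminaries}

We assume $m\ge2$ and write $\mathbf d=(d_1,\dots,d_m)$ and $\Lambda=\operatorname{lcm}(d_1,\dots,d_m)$. Intervals of time consist of integers, and $a^+=\max(a,0)$.

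\subsection{Graphs and adapted switching}

For $i\ne j$, we say that $i$ \emph{hears} $j$ at time $t$ if $G_{ij}(t)>0$. The \emph{$\delta$-graph} of a nonnegative matrix $M$ has a link from $j$ to $i\ne j$ whenever $M_{ij}\ge\delta$. For $1\le\kappa\le m-1$, a directed graph on $m$ vertices is \emph{$\kappa$-connected} if it remains strongly connected after the deletion of any set of fewer than $\kappa$ vertices. Thus $1$-connected means strongly connected.

Let $\{\mathcal F^t\}_{t\ge0}$ be a filtration. We use the following conditions.

\begin{itemize}
\item[$\mathbf A$:] The stochastic matrix $G(t)$ and the lags $d_{ij}(t)$ are $\mathcal F^t$-measurable. There are constants $\mu>0$ and $D\in\mathbb N$ such that $G_{ii}(t)\ge\mu$, $d_{ii}(t)=d_i$ and $1\le d_{ij}(t)\le D$ for all $i,j,t$.
\item[$\mathbf C_\kappa$:] There is $\delta>0$ such that, for every $t\ge1$, the $\delta$-graph $\Gamma_t$ of $\mathbb E\{G(t)\,|\,\mathcal F^{t-1}\}$ is almost surely $\kappa$-connected.
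\end{itemize}

In the notation of \cite{LAJ}, $D=\tau_M+1$, and $\mathbf C_1$ is strong connectivity with window $L=1$. Deterministic switching is a special case. The transmission lags are called \emph{constant} if they are neither random nor time-dependent.

\subsection{Residue classes}

Assign to each agent a residue class modulo its self-lag, so that as few classes as possible have a common point. The resulting \emph{overlap number} is
\[
\omega(\mathbf d)=\min_{r\in\mathbb Z^m}\ \max_{t\in\mathbb Z}\ \#\{i:\ t\equiv r_i \pmod{d_i}\}.
\]
We have $\omega(\mathbf d)=m$ if and only if the $d_i$ are pairwise coprime. One direction is the Chinese remainder theorem. For the other, if $\gcd(d_i,d_j)>1$ with $i\ne j$, take $r_i=0$ and $r_j=1$.

\subsection{Consensus and synchronization}

The initial data of (\ref{model}) are vectors $x^{1-D},\dots,x^0\in\mathbb R^m$.

\begin{definition}
The system \emph{reaches consensus} if, for all initial data, the $x_i^t$ almost surely converge to a common limit. It \emph{synchronizes} if, for all initial data, $x_i^t-x_j^t\to0$ almost surely for all $i,j$. It \emph{synchronizes to a $P$-periodic trajectory} if, for all initial data, there is almost surely a sequence $s(t)$ with $s(t+P)=s(t)$ and $x_i^t-s(t)\to0$ for all $i$.
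\end{definition}

Let $\Delta^t$ be the difference between the largest and the smallest of the numbers $x_i^s$ with $1\le i\le m$ and $t-D<s\le t$. The largest is nonincreasing in $t$ and the smallest is nondecreasing. Hence $\Delta^t$ is nonincreasing, and consensus is equivalent to $\Delta^t\to0$.

The next observation, which follows from the rows of $G(t)$ summing to one, produces our counterexamples.

\begin{lemma}\label{lem:copy}
Let $x_i^t\in\{0,1\}$ be $d_i$-periodic in $t\in\mathbb Z$ for every $i$. If $x_j^{\,t-d_{ij}(t)}=x_i^t$ whenever $i$ hears $j$ at time $t$, then $x$ solves (\ref{model}).
\end{lemma}

\section{Main results}

\subsection{Constant transmission delays}

\begin{theorem}\label{thm:const}
For positive integers $d_1,\dots,d_m$, the following are equivalent.
\begin{enumerate}
\item[(i)] The $d_i$ are pairwise coprime.
\item[(ii)] Every system with these self-lags and constant transmission lags that satisfies $\mathbf A$ and $\mathbf C_1$ reaches consensus.
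\item[(iii)] Every such system synchronizes.
\end{enumerate}
If (i) fails, then (iii) fails for a system with lags at most $\max_i d_i$ that switches periodically between at most two symmetric matrices, whose graphs are paths.
\end{theorem}

The proof is in Sec.~5.2. Thus switching turns the condition $\gcd(d_1,\dots,d_m)=1$ for fixed networks into a condition on every pair of agents.

\begin{example}
Let $\mathbf d=(2,2,1)$ and $d_{12}=d_{21}=1$, and let the other transmission lags be $2$. Use the matrices
\[
\frac13\begin{pmatrix}1&1&1\\1&2&0\\1&0&2\end{pmatrix}\ \text{ for odd }t,
\qquad
\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}\ \text{ for even }t.
\]
Either matrix alone gives consensus. When they alternate, there is a solution equal to $(0,1,0)^\top$ at odd times and to $(1,0,0)^\top$ at even times. By Theorem \ref{thm:const}, \emph{increasing} $d_2$ to $3$ restores consensus.
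\end{example}

The theorem also shows how far the assumption of identical self-delays can be relaxed for periodic synchronization, when all lags are multiples of the period.

\begin{corollary}\label{cor:periodic}
Let $P$ divide $d_1,\dots,d_m$. Consider the systems with these self-lags that satisfy $\mathbf A$ and $\mathbf C_1$ and have constant transmission lags divisible by $P$. All of them synchronize to $P$-periodic trajectories if and only if $\gcd(d_i,d_j)=P$ for all $i\ne j$.
\end{corollary}

\subsection{Switching transmission delays and the required connectivity}

When the transmission lags also switch, the coprimality condition is the first case of an exact trade-off between arithmetic and connectivity.

\begin{theorem}\label{thm:switch}
Let $1\le\kappa\le m-1$. Every system with self-lags $\mathbf d$ that satisfies $\mathbf A$ and $\mathbf C_\kappa$ reaches consensus if and only if
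\begin{equation}\label{crit}
\min_i d_i=1\qquad\text{and}\qquad \kappa>m-\omega(\mathbf d).
\end{equation}
If (\ref{crit}) fails, then some deterministic system of this kind with symmetric matrices $G(t)$ does not synchronize.
\end{theorem}

For $\kappa=1$, condition (\ref{crit}) says that the self-lags are pairwise coprime and one of them is $1$. For $\mathbf d=(1,d,\dots,d)$ we have $\omega(\mathbf d)=1+\lceil (m-1)/d\rceil$, so the connectivity needed is exactly $m-\lceil (m-1)/d\rceil$. A single instantaneous agent is enough in a fixed strongly connected network \cite{LM}. Under switching, if all the others have a self-delay of just one step, the connectivity must be about $m/2$.

With instantaneous self-links, a spanning tree over a window of time is sufficient. Neither the spanning tree nor the window is allowed for any other pattern.

\begin{proposition}\label{prop:window}
Suppose that some $d_i\ge2$. Then there is a deterministic system with self-lags $\mathbf d$ that satisfies $\mathbf A$ and does not synchronize, although all transmission lags are $1$, the $\frac13$-graph of every $G(t)$ has a spanning tree, and the union of any two consecutive such graphs is strongly connected.
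\end{proposition}

Both results are proved in Sec.~5.3.

\begin{example}
The same effect shows that Theorem 3.4 of \cite{LAJ} needs an additional hypothesis when $L\ge2$. We read the matrix $\hat G^0$ there as in its proof, namely as the part of $G$ whose lags are multiples of the common self-lag. Take $\mathbf d=(4,4,4)$. Agents $2$ and $3$ always hear each other with lag $2$. At odd times, agent $1$ hears and is heard by both of them with lag $4$. These links have weight $1/3$, and the self-links take the rest. The hypotheses of that theorem hold with $L=2$ and $P=2$. However, by Lemma \ref{lem:copy} there is a solution with $x_2^t=x_3^t=0$, in which $x_1^t$ is $1$ at even times and $0$ at odd times. Our proofs do not use the results of \cite{LAJ}.
\end{example}

\subsection{The time to consensus}

Fix $0<\mu\le1/3$ and $D\ge\max_i d_i$. Consider the deterministic systems that satisfy $\mathbf A$ with these constants and in which the $\mu$-graph of every $G(t)$ is strongly connected. Let $T_{\rm s}(\mathbf d)$ be the least $t$ such that $\Delta^t\le\Delta^0/2$ for every solution of every such system. Define $T_{\rm c}(\mathbf d)$ in the same way, using only constant transmission lags. Clearly $T_{\rm c}\le T_{\rm s}$.

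\begin{theorem}\label{thm:time}
Let the self-lags be pairwise coprime, so that $\Lambda=d_1\cdots d_m$. Number the agents so that $2\le d_1<\dots<d_k$ and $d_i=1$ for $i>k$, where $0\le k\le m$.
\begin{enumerate}
\item[(i)] $T_{\rm c}(\mathbf d)\le\mu^{-4m(\Lambda+D)}$. If $k<m$, the same bound holds for $T_{\rm s}(\mathbf d)$.
\item[(ii)] If $1\le k<m$, then $T_{\rm s}(\mathbf d)\ge\frac14(2\mu)^{-\lfloor\Lambda/5^k\rfloor}$.
\item[(iii)] If $k\ge1$, $m\ge36k$ and $d_1\ge16k$, then $T_{\rm c}(\mathbf d)\ge\frac14\,\mu^{-\lfloor\Lambda/(4d_1)\rfloor}$.
\end{enumerate}
\end{theorem}

The proof is in Sec.~5.4. The Chinese remainder theorem forces some mixing in every $\Lambda$ steps, and one might hope for a consensus time polynomial in $\Lambda$. Parts (ii) and (iii) show that $\Lambda$ belongs in the exponent.

\section{Applications}

First, let $G(t)=G(\sigma^t)$, where $\{\sigma^t\}_{t\ge0}$ is a finite Markov chain with transition matrix $\mathbb T$, and every $G(\sigma)$ is stochastic with positive diagonal. Call this switching \emph{connected in one step} if $\sum_{\sigma'}\mathbb T(\sigma,\sigma')G(\sigma')$ is irreducible for every state $\sigma$. No ergodicity is assumed.

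\begin{corollary}
The self-lags $\mathbf d$ give consensus for all constant transmission lags and all Markovian switching that is connected in one step if and only if they are pairwise coprime.
\end{corollary}

\begin{proof}
Since there are finitely many states, $\mathbf A$ and $\mathbf C_1$ hold for the natural filtration, and Theorem \ref{thm:const} gives sufficiency. The periodic counterexample in that theorem is generated by a chain that moves around a cycle.
\end{proof}

Second, we maximize the consensus time over the patterns that guarantee consensus. Let $T^*_{\rm c}(m,D)$ be the maximum of $T_{\rm c}(\mathbf d)$ over the pairwise coprime $\mathbf d\in\{1,\dots,D\}^m$. Let $T^*_{\rm s}(m,D)$ be the maximum of $T_{\rm s}(\mathbf d)$ over those that also have $\min_i d_i=1$. For comparison, $\log T_{\rm s}(1,\dots,1)=O(mD)$.

\begin{corollary}\label{cor:worst}
Fix $0<\mu\le1/3$, and let $T^*$ denote either $T^*_{\rm c}$ or $T^*_{\rm s}$. As $D\to\infty$,
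\begin{enumerate}
\item[(i)] $\log T^*_{\rm s}(m,D)=\Theta(D^{m-1})$ for each fixed $m\ge2$;
\item[(ii)] $\log\log T^*(m,D)=\Theta(\min\{m\log D,\,D\})$, uniformly for $72\le m\le e^D$;
\item[(iii)] $\log\log T^*(D,D)=(1+o(1))D$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the prime number theorem in the following forms \cite[Ch.~XXII]{HW}. The number of primes up to $D$ is $(1+o(1))D/\log D$, and both their product and $\operatorname{lcm}(1,\dots,D)$ are $e^{(1+o(1))D}$.

We have $\Lambda\le\min\{D^m,\operatorname{lcm}(1,\dots,D)\}$, and $\Lambda\le D^{m-1}$ if some $d_i=1$. All the upper bounds now follow from Theorem \ref{thm:time}(i).

For the lower bounds, take distinct primes as $d_1,\dots,d_k$, and let the other self-lags be $1$. For (i), take $k=m-1$ primes in $(D/2,D]$. Then $\Lambda/5^k\ge(D/10)^{m-1}$, and Theorem \ref{thm:time}(ii) applies.

For (ii), take $k$ primes in $(D/2,D]$, where $k$ is the smaller of $\lfloor m/36\rfloor$ and the number of such primes. For large $D$ we have $k\ge2$, $d_1\ge16k$ and $\Lambda/d_1\ge(D/2)^{k/2}$. Now apply Theorem \ref{thm:time}(iii) and $T_{\rm c}\le T_{\rm s}$.

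For (iii), take all primes in $(D/\sqrt{\log D},D]$. Then $k=O(D/\log D)$, so Theorem \ref{thm:time}(iii) applies for large $D$, and $\Lambda/d_1=e^{(1+o(1))D}$.
\end{proof}

\section{Proofs of the main results}

\subsection{A contraction estimate}

All the positive results come from one lemma.

\begin{lemma}\label{lem:main}
Assume $\mathbf A$, $\mathbf C_\kappa$, and one of the following:
\begin{enumerate}
\item[(a)] condition (\ref{crit}) holds;
\item[(b)] $\kappa=1$, the self-lags are pairwise coprime, and the transmission lags are constant.
\end{enumerate}
Put $W=\Lambda$ if $\kappa=1$ and $W=\Lambda\sum_i d_i$ if $\kappa>1$, and put $R=D+m(W+D)$. Let $0<\lambda\le\mu$ and $0<q\le1$ be such that, for all $t$ and $i\ne j$,
\[
\mathbb P\{G_{ij}(t)\ge\lambda\,|\,\mathcal F^{t-1}\}\ge q
\]
almost surely on the event that $\Gamma_t$ has a link from $j$ to $i$. Then, for every $n\ge0$,
\[
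\mathbb P\Big\{\Delta^{n+R}\le\big(1-\tfrac12\lambda^{R+D}\big)\Delta^n\,\Big|\,\mathcal F^n\Big\}\ge q^R .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta^n>0$. Rescale $x$ affinely to a solution $u$ whose values at the times in $(n-D,n]$ have minimum $0$ and maximum $1$. Then $0\le u_i^t\le1$ for all $t>n-D$. After replacing $u$ by $1-u$ if necessary, which is an $\mathcal F^n$-measurable choice, one of the following holds:
\begin{itemize}
\item[($\alpha$)] some agent $i$ has $u_i^t\ge1/2$ for all $t\in(n-d_i,n]$;
\item[($\beta$)] (b) holds, and each agent $j$ has a time $a_j\in(n-d_j,n]$ with $u_j^{a_j}\ge1/2$.
\end{itemize}
Indeed, under (a), an agent with $d_i=1$ gives ($\alpha$) for $u$ or for $1-u$. Under (b), if ($\beta$) fails for $u$, then ($\alpha$) holds for $1-u$.

\emph{Marks.} For $t>n-D$, call the pair $(i,t)$ \emph{marked} if $u_i^t\ge\frac12\lambda^{t-n+D}$. In particular, every pair with $u_i^t\ge1/2$ is marked. Since lags are at least $1$, for $t>n$ we have
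\begin{equation}\label{rule}
(j,t-d_{ij}(t))\text{ marked and }G_{ij}(t)\ge\lambda\quad\Longrightarrow\quad(i,t)\text{ marked}.
\end{equation}
Taking $j=i$, a mark at $(i,t)$ with $t>n-d_i$ passes to $(i,t+d_i)$, $(i,t+2d_i)$, and so on.

Call agent $i$ \emph{full} at time $s\ge n$ if $(i,t)$ is marked for all $t\in(s-D,s]$. It is then marked for all $t>s-D$, so it stays full. The self-links also give the following fact.
\begin{itemize}
\item[($*$)] If $s\ge n$ and the marked times of agent $i$ in $(n-d_i,s]$ meet every residue class modulo $d_i$, then $i$ is full at time $s+D$.
\end{itemize}

\emph{Selected links.} At each $t\in(n,n+R]$ we shall select at most one link of $\Gamma_t$, using only information in $\mathcal F^{t-1}$ and breaking ties lexicographically. A selected link from $j$ to $i$ \emph{succeeds} if $G_{ij}(t)\ge\lambda$. After a failure we select nothing more. By successive conditioning, all selected links succeed with conditional probability at least $q^R$ given $\mathcal F^n$. We describe the selections, and argue, on this event.

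Put $s_p=n+D+p(W+D)$. We claim that at least $p$ agents are full at time $s_p$, for $0\le p\le m$. Since $s_m=n+R$, the claim gives $\frac12\lambda^{R+D}\le u_i^t\le1$ for all $i$ and all $t\in(n+R-D,n+R]$, which proves the lemma.

The claim is trivial for $p=0$. Suppose that it holds for some $p<m$, and let $F$ be the set of agents that are full at $s_p$. We may assume that its complement $F^c$ is nonempty, and we show that some agent of $F^c$ is full at $s_{p+1}$.

\emph{Case 1: $F$ is empty.} Then $p=0$. By ($*$) with $s=n$, alternative ($\alpha$) fails, so ($\beta$) holds and $W=\Lambda$. At each $t\in(s_0,s_0+\Lambda]$ select a link of $\Gamma_t$ that ends at agent $1$. For every residue $r$ modulo $d_1$, the Chinese remainder theorem gives a time $t$ in this interval with
\[
t\equiv r\pmod{d_1},\qquad t-d_{1j}\equiv a_j\pmod{d_j}\quad\text{for all }j\ne1 .
\]
Since $t-d_{1j}>n$, all the pairs $(j,t-d_{1j})$ with $j\ne1$ are marked. Hence (\ref{rule}) marks $(1,t)$, whichever link was selected. By ($*$), agent $1$ is full at $s_1$.

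\emph{Case 2: $F$ is nonempty.} Consider the times $t\in(s_p,s_p+W]$. For $i\in F^c$, say that a residue class modulo $d_i$ is \emph{covered for $i$} once a link from $F$ to $i$ has been selected at one of these times lying in that class. At time $t$ select, if possible, a link of $\Gamma_t$ from $F$ to an agent $i\in F^c$ for which the class of $t$ is not yet covered. The sender is marked at all times after $s_p-D$, so (\ref{rule}) marks $(i,t)$ whatever the lag is. By ($*$), it suffices to show that for some $i\in F^c$ all classes are covered by time $s_p+W$.

Suppose instead that each $i\in F^c$ has a class $r_i$ that is never covered. We first find an integer $t_*$ for which the set $Z=\{i\in F^c:\ t_*\equiv r_i\pmod{d_i}\}$ satisfies
\[
Z\ne\emptyset,\qquad |F^c\setminus Z|<\kappa .
\]
Both (a) and (b) imply $m-\omega(\mathbf d)<\kappa$. Choosing $r_i$ arbitrarily for $i\in F$, the definition of $\omega$ gives a $t_*$ with the second property. If its set $Z$ is empty, then $|F^c|<\kappa$, and we take instead $t_*=r_i$ for any $i\in F^c$.

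Let $t\in(s_p,s_p+W]$ with $t\equiv t_*\pmod\Lambda$. Deleting $F^c\setminus Z$ from $\Gamma_t$ leaves a strongly connected graph, so $\Gamma_t$ has a link from $F$ to $Z$. This link is eligible for selection. Therefore some link is selected at each of these $W/\Lambda$ times. If $\kappa=1$, then $Z=F^c$, so the selection covers one of the classes $r_i$, a contradiction. If $\kappa>1$, there are at least $\sum_i d_i$ selections. Each covers a new class, but the agents of $F^c$ have fewer classes in total, which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:as}
Under $\mathbf A$, $\mathbf C_\kappa$, and either (a) or (b) of Lemma \ref{lem:main}, the system reaches consensus.
\end{lemma}

\begin{proof}
Since $0\le G_{ij}(t)\le1$,
\[
\mathbb E\{G_{ij}(t)\,|\,\mathcal F^{t-1}\}\le\delta/2+\mathbb P\{G_{ij}(t)\ge\delta/2\,|\,\mathcal F^{t-1}\}.
\]
So Lemma \ref{lem:main} applies with $\lambda=\min(\mu,\delta/2)$ and $q=\delta/2$. As $\Delta^t$ is nonincreasing, it gives
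\[
\mathbb E\,\Delta^{n+R}\le\big(1-\tfrac12q^R\lambda^{R+D}\big)\,\mathbb E\,\Delta^n .
\]
Thus $\mathbb E\,\Delta^t\to0$, and by monotonicity $\Delta^t\to0$ almost surely.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:const} and Corollary \ref{cor:periodic}}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Lemma \ref{lem:as} shows that (i) implies (ii), and clearly (ii) implies (iii). Suppose that (i) fails, say $p\ge2$ divides $d_1$ and $d_2$. Let $x_1^t=1$ if $t\equiv0\pmod p$, let $x_2^t=1$ if $t\equiv1\pmod p$, and let all other values of all agents be $0$. Put $d_{21}=1$ and $d_{12}=p-1$, and let the other transmission lags be $p$.

The undirected graph at time $t$ contains the edge $\{1,2\}$. If $m\ge3$, it also contains the path $3,4,\dots,m$, together with the edge $\{1,3\}$ if $p\nmid t$ and the edge $\{2,3\}$ if $p\mid t$. It is always a path through all the agents. Give each edge weight $1/3$ in both directions, and put the remaining weight on the self-links. Then $\mathbf A$ and $\mathbf C_1$ hold.

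We have $x_1^{t-1}=x_2^t$ and $x_2^{t-p+1}=x_1^t$. Every other edge present at time $t$ joins two agents whose values at $t$ and $t-p$ are $0$. By Lemma \ref{lem:copy}, $x$ is a solution. It has $x_1^t-x_2^t=1$ whenever $p\mid t$, so (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:periodic}]
The condition says that the numbers $d_i/P$ are pairwise coprime. Suppose that it holds. For $0\le r<P$, the sequence $y^s=x^{sP-r}$ solves a system of the form (\ref{model}) with matrices $G(sP-r)$ and lags $d_{ij}/P$. This system satisfies $\mathbf A$ and $\mathbf C_1$ for the filtration $\mathcal H^s=\mathcal F^{(s+1)P-r-1}$, because $\mathcal H^{s-1}=\mathcal F^{sP-r-1}$. By Theorem \ref{thm:const}, each of these $P$ systems reaches consensus, and their limits form the periodic trajectory.

If the condition fails, take the counterexample of Theorem \ref{thm:const} for the self-lags $d_i/P$, with matrices $G'(s)$ and solution $y^s$. Multiply all its lags by $P$ and put $G(t)=G'(\lceil t/P\rceil)$. Then $x^t=y^{\lceil t/P\rceil}$ is a solution that does not synchronize.
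\end{proof}

\subsection{Proofs of Theorem \ref{thm:switch} and Proposition \ref{prop:window}}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
Sufficiency is Lemma \ref{lem:as}. For necessity we use Lemma \ref{lem:copy}. Note that if $x_j^t$ is $d_j$-periodic and takes both values $0$ and $1$, then a link from $j$ can deliver either value at any time, by the choice of a lag in $\{1,\dots,d_j\}$.

Suppose first that all $d_i\ge2$. Let $x_1^t$ be $1$ if $d_1\mid t$ and $0$ otherwise. For $j\ge2$, let $x_j^t$ be $0$ if $d_j\mid t$ and $1$ otherwise. Take $G_{ij}(t)=1/m$ for all $i,j$, so that $\mathbf C_\kappa$ holds, and choose each transmission lag to deliver the value $x_i^t$ of the receiver. Then $x$ is a solution, and $x_1^t-x_2^t=1$ whenever $\Lambda\mid t$.

Suppose next that $I=\{i:d_i=1\}$ is nonempty and $\kappa\le m-\omega(\mathbf d)$. Let $r$ attain the minimum in the definition of $\omega$, and put
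\[
Y_t=\{i:\ t\not\equiv r_i\pmod{d_i}\}.
\]
Then $|Y_t|\ge\kappa$ and $Y_t\cap I=\emptyset$ for all $t$. Let $x_i^t=0$ if $i\in I\cup Y_t$, and $x_i^t=1$ otherwise. At time $t$ join each agent of $Y_t$ to every other agent, in both directions and with weight $1/m$. Put the remaining weight, which is at least $1/m$, on the self-links. Deleting fewer than $\kappa$ vertices leaves an agent of $Y_t$, so this graph is $\kappa$-connected.

A link from $I$ ends in $Y_t$ and delivers the required value $0$. Every agent outside $I$ takes both values, so the links from it can be given suitable lags. Hence $x$ is a solution. The agents of $I$ stay at $0$, while each of the other agents returns to $1$ infinitely often.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Say $d_1\ge2$. Let $x_1^t=1$ if $d_1\mid t$, and let all other values be $0$. Join the agents $2,\dots,m$ by a fixed undirected path. Agent $1$ hears agent $2$ when $d_1\nmid t$, and agent $2$ hears agent $1$ when $d_1\nmid t-1$. All these links have lag $1$ and weight $1/3$, and the self-links take the rest. At every time at least one of the two links between agents $1$ and $2$ is present, and each of them is present at one of any two consecutive times. This gives the connectivity assertions. By Lemma \ref{lem:copy}, $x$ is a solution, and it does not synchronize.
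\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}

\begin{proof}[Proof of (i)]
Apply Lemma \ref{lem:main} with $\kappa=1$, $\delta=\lambda=\mu$ and $q=1$, using (b) for $T_{\rm c}$ and (a) for $T_{\rm s}$. In every $R=D+m(\Lambda+D)$ steps, $\Delta^t$ is multiplied by at most $1-\frac12\mu^{R+D}$. After $\lceil(2\ln2)\mu^{-R-D}\rceil\le2\mu^{-R-D}$ such blocks it has been halved. Since $2R\le\mu^{-R}$, the time needed is at most $\mu^{-2R-D}\le\mu^{-4m(\Lambda+D)}$.
\end{proof}

\emph{Outline of the lower bounds.} We call the agents $1,\dots,k$ \emph{counters}. Some residue classes of each counter receive a label $0$ or $1$, and the counter stores approximately that value at the times in the class. To keep the graph strongly connected, information has to pass between the two opinions. It is harmless to send it to a counter that is in an unlabelled class. By the Chinese remainder theorem, there are times at which no such counter exists. We arrange these times so that there is a long interval in which to prepare for them, or to recover from them. The error that they cause is exponentially small in the length of that interval.

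For (ii) we need these times to be far apart.

\begin{lemma}\label{lem:gap}
Let $d_1,\dots,d_k\ge2$ be pairwise coprime with product $\Lambda$, and let $H=\lfloor\Lambda/5^k\rfloor$. There are $h_i\in\{1,\dots,d_i-1\}$ such that any two distinct elements of
\[
\mathcal C=\{t\in\mathbb Z:\ t\equiv0\text{ or }t\equiv h_i\pmod{d_i}\text{ for each }i\le k\}
\]
differ by more than $H$.
\end{lemma}

\begin{proof}
Choose the $h_i$ independently and uniformly. Fix $s\in[1,H]$ and put $J=\{i\le k: d_i\nmid s\}$, which is nonempty because $s<\Lambda$. If $s$ is a difference of two elements of $\mathcal C$, then $s\equiv\pm h_i\pmod{d_i}$ for all $i\in J$. This has probability at most $\prod_{i\in J}2/(d_i-1)\le\prod_{i\in J}4/d_i$. At most $H/\prod_{i\notin J}d_i$ values of $s$ give the same set $J$. So the expected number of differences in $[1,H]$ is at most
\[
\frac H\Lambda\sum_{J\ne\emptyset}4^{|J|}=\frac H\Lambda\,(5^k-1)<1 .
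\]
For some choice of the $h_i$ there is no such difference.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $H$, $h_i$ and $\mathcal C$ from Lemma \ref{lem:gap}. For $i\le k$, the pair $(i,t)$ has label $0$ if $t\equiv0\pmod{d_i}$, has label $1$ if $t\equiv h_i\pmod{d_i}$, and is otherwise unlabelled. A link from a counter can deliver a value with either label, by the choice of a lag at most $D$. Let $v(t)$ be the label of $(1,t')$, where $t'$ is the first element of $\mathcal C$ with $t'>t$.

\emph{The network.} At time $t\ge1$ use the following links.
\begin{enumerate}
\item If $k\ge2$, the counters form a directed ring. The ring link into counter $i$ delivers a value with the same label as $(i,t)$ if this pair is labelled, and has lag $1$ otherwise.
\item Each agent $j>k$ hears a value of counter $1$ with label $v(t)$. If $j>k+1$, it also hears agent $j-1$ with lag $1$.
\item One counter hears agent $m$ with lag $1$. If $t\notin\mathcal C$, it is a counter that is unlabelled at time $t$. If $t\in\mathcal C$, it is counter $1$.
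\end{enumerate}
A counter gives weight $\mu$ to each agent that it hears, and the rest to its self-link. An agent $j>k$ gives weight $\mu$ to its self-link, weight $\mu$ to agent $j-1$ if $j>k+1$, and the rest to counter $1$. All these weights are at least $\mu$, because $\mu\le1/3$. The graph is strongly connected: the counters reach one another, counter $1$ reaches every $j>k$, and every $j>k$ reaches a counter through agent $m$.

At times $t\le0$, give each labelled pair its label as its value, give the agents $j>k$ the value $v(0)$, and let the remaining values be $0$. Then all values stay in $[0,1]$, and $\Delta^0=1$.

\emph{The error.} Let $\varepsilon(t)$ be the largest distance between $x_i^s$ and the label of $(i,s)$, over the labelled pairs with $1-D\le s\le t$. Thus $\varepsilon(0)=0$. Each labelled value is an average of earlier values with the same label, except for $x_1^t$ with $t\in\mathcal C$, which also involves $x_m^{t-1}$. In particular, $\varepsilon(t)=\varepsilon(t-1)$ for $t\notin\mathcal C$.

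Let $t\in\mathcal C$ with $t\ge1$. Let $t^-$ be the preceding element of $\mathcal C$, and let $v$ be the label of $(1,t)$. Then $v(s)=v$ for $t^-\le s<t$. Put
\[
f(s)=\max_{j>k}\big(|x_j^s-v|-\varepsilon(t-1)\big)^+\le1 .
\]
For $\max(t^-,1)\le s<t$, each agent $j>k$ puts weight at least $1-2\mu$ on a value within $\varepsilon(t-1)$ of $v$. The rest of its weight is on values at time $s-1$ of agents that are not counters. Hence $f(s)\le2\mu f(s-1)$. If $t^-\ge1$, this gives $f(t-1)\le(2\mu)^{t-t^-}\le(2\mu)^H$. If $t^-\le0$, then $v(0)=v$, so $f(0)=0$ and $f(t-1)=0$.

In both cases $|x_m^{t-1}-v|\le\varepsilon(t-1)+(2\mu)^H$, and therefore $\varepsilon(t)\le\varepsilon(t-1)+(2\mu)^H$. Counter $1$ has both labels in every $D$ consecutive steps. So for all $t\ge0$,
\[
\Delta^t\ge1-2\varepsilon(t)\ge1-2t(2\mu)^H,
\]
and $\Delta^t\le1/2$ forces $t\ge\frac14(2\mu)^{-H}$.
\end{proof}

With constant lags, a link can no longer choose the class that it reads. In the next proof we choose instead among $O(k)$ receivers with different fixed lags. This requires each label to occupy a proportion of order $1/k$ of the classes, so the times at which all counters are labelled may be numerous. We confine them to two quarters of each period, and use the other two quarters for recovery.

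\begin{proof}[Proof of (iii)]
Put $K=16k$, $H=\lfloor\Lambda/(4d_1)\rfloor$, and $w_i=\lceil d_i/K\rceil$ for $i\le k$. Since $d_i\ge K$,
\begin{equation}\label{width}
Kw_i\ge d_i,\qquad \frac{2w_i}{d_i}<\frac1{4k}.
\end{equation}
Let $e_i$ be an inverse of $\Lambda/d_i$ modulo $d_i$, and let $\rho_i(t)\in\{0,\dots,d_i-1\}$ be the residue of $e_it$. Let $\varphi(t)\in[0,1)$ be the fractional part of $t/\Lambda$. From $\sum_{i\le k}e_i\Lambda/d_i\equiv1\pmod\Lambda$ we obtain
\begin{equation}\label{phase}
\varphi(t)\equiv\sum_{i=1}^k\frac{\rho_i(t)}{d_i}\pmod 1 .
\end{equation}

\emph{Labels and free counters.} Counter $i$ is in its \emph{lower block} at time $t$ if $\rho_i(t)\in[0,2w_i)$. Counter $1$ also has an \emph{upper block}, given by $\rho_1(t)\in[h,h+2w_1)$ with $h=\lceil d_1/2\rceil$. By (\ref{width}), its two blocks are disjoint subsets of $[0,d_1)$. In each block the first $w_i$ residues have label $0$ and the last $w_i$ have label $1$. Outside its blocks a counter is unlabelled.

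A counter is \emph{free} at time $t$ if it is unlabelled. Counter $1$ is also free in two further cases:
\begin{itemize}
\item it is in its lower block and $\varphi(t)\in[0,\frac14)$;
\item it is in its upper block and $\varphi(t)\in[\frac12,\frac34)$.
\end{itemize}
At every time some counter is free. To see this, suppose that all counters are labelled. By (\ref{width}), $\rho_i(t)/d_i\in[0,\frac1{4k})$ in a lower block, and $\rho_1(t)/d_1-\frac12\in[0,\frac1{4k})$ in the upper block. Then (\ref{phase}) shows that one of the two further cases occurs.

\emph{The network.} Divide the $m-k$ instantaneous agents into $2K$ \emph{readers} $a_{v,\ell}$, where $v\in\{0,1\}$ and $0\le\ell<K$, and \emph{collectors} $z_1,\dots,z_N$. Here $N=m-33k\ge k+2$. The lag from counter $i$ to $a_{v,\ell}$ is the number $b_{i,\ell}\in\{1,\dots,d_i\}$ with $e_ib_{i,\ell}\equiv\ell w_i\pmod{d_i}$. All other transmission lags are $1$. Since
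\[
\rho_i(t-b_{i,\ell})\equiv\rho_i(t)-\ell w_i\pmod{d_i}
\]
and $Kw_i\ge d_i$, at any time $t$ we can choose $\ell$ so that $\rho_i(t-b_{i,\ell})$ lies in any prescribed interval of $w_i$ residues. At time $t\ge1$ use the following links.
\begin{enumerate}
\item For each $v$, the readers $a_{v,0},\dots,a_{v,K-1}$ form a directed ring.
\item Each $z_j$ with $j\ge2$ hears $z_{j-1}$. In addition, $z_1,\dots,z_{k+2}$ hear the counters $1,\dots,k$ and the readers $a_{0,0},a_{1,0}$, respectively.
\item Every free counter hears $z_N$. Every other counter hears $a_{v,0}$, where $v$ is its label at time $t$.
\item Let $i$ be the first free counter. For each $v$, one reader $a_{v,\ell}$ hears $i$, where $\ell$ is chosen so that $i$ has label $v$ at time $t-b_{i,\ell}$. If $i=1$, we require this label to be in the upper block when $\varphi(t)<\frac12$, and in the lower block when $\varphi(t)\ge\frac12$.
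\end{enumerate}
Each agent hears one or two others. It gives weight $\mu$ to its self-link and divides $1-\mu$ equally among them, so all these weights are at least $\mu$. Every agent reaches $z_N$ through the links (1) and (2). Conversely, $z_N$ reaches the free counters, then both rings, then the other counters, and then all collectors. So the graph is strongly connected.

At times $t\le0$, give the readers $a_{v,\ell}$ the value $v$, give each labelled counter its label as its value, and let the remaining values be $0$. Then all values stay in $[0,1]$, and $\Delta^0=1$.

\emph{The error.} Let $\varepsilon(t)$ be the maximum of $|x^s_{a_{v,\ell}}-v|$ over all readers and all $1-D\le s\le t$. Thus $\varepsilon(0)=0$. Fix $t\ge1$, and let $x_i^s$, with $s=t-b_{i,\ell}$, be the counter value delivered to $a_{v,\ell}$ by a link (4). We claim that
\begin{equation}\label{read}
|x_i^s-v|\le\varepsilon(t-1)+\mu^H .
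\end{equation}
At all times $s'\equiv s\pmod{d_i}$, counter $i$ has label $v$ and is in the same block. For such times with $1-D\le s'\le s$, put
\[
g(s')=\big(|x_i^{s'}-v|-\varepsilon(t-1)\big)^+\le1 .
\]
Then $g(s')=0$ for $s'\le0$. If $s'\ge1$ and $i$ is not free at $s'$, then
\[
x_i^{s'}=\mu\,x_i^{s'-d_i}+(1-\mu)\,x_{a_{v,0}}^{s'-1},
\]
and so $g(s')\le\mu\,g(s'-d_i)$.

If $i\ge2$, the counter is never free at these times, and hence $g(s)=0$. Let $i=1$. Since $t-d_1\le s<t$, the $H$ times $s'=s,\,s-d_1,\dots,s-(H-1)d_1$ satisfy $t-\Lambda/4\le s'<t$. If $\varphi(t)<\frac12$, they are in the upper block and have $\varphi(s')\notin[\frac12,\frac34)$. If $\varphi(t)\ge\frac12$, they are in the lower block and have $\varphi(s')\notin[0,\frac14)$. So counter $1$ is free at none of them. Applying the inequality for $g$ either $H$ times or until a nonpositive time is reached gives $g(s)\le\mu^H$. This proves (\ref{read}).

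All the other values averaged by a reader at time $t$ are earlier values from its own ring. Therefore $\varepsilon(t)\le\varepsilon(t-1)+\mu^H$, and
\[
\Delta^t\ge x^t_{a_{1,0}}-x^t_{a_{0,0}}\ge1-2t\mu^H .
\]
Thus $\Delta^t\le1/2$ forces $t\ge\frac14\mu^{-H}$.
\end{proof}

\section{Conclusions}

We have determined which constant self-delays are compatible with guaranteed consensus under adapted switching. If the expected graphs are only connected over windows of time, every self-link must be instantaneous. If they are strongly connected at each step and the transmission delays are arbitrary constants, the self-lags must be pairwise coprime, and this is sufficient. If the transmission delays also switch, one self-link must be instantaneous, and the connectivity must exceed $m-\omega(\mathbf d)$. The coprimality that forces consensus can also make it very slow, with a worst-case time doubly exponential in the largest delay.

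Our conditions are necessary in the worst case over the transmission delays. We have not characterized the individual lag matrices that guarantee consensus. The exact order of $\log T^*_{\rm c}(m,D)$ for a fixed number of agents also remains open.

\end{document}
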